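# A SHORT PROOF OF THE GINCHEV–IVANOV CHARACTERIZATIONS OF PSEUDOCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ginchev and Ivanov gave first- and second-order conditions, in upper Dini derivatives, for the pseudoconvexity and strict pseudoconvexity of a radially u.s.c. function $f$ on a convex subset of a real linear space. Their sufficient conditions include the inequality $f'_+(x;u)+f'_+(x;-u)\ge0$. We prove their theorem, under the same hypotheses, by examining a single maximizer of $f$ on a segment. Neither a preliminary proof of quasiconvexity nor a continuation argument is needed. The same reasoning gives a local criterion for the pseudoconvexity of radially continuous functions which does not assume that inequality.

*Mathematics Subject Classification.* 26B25, 49J52, 26A27.

*Key words and phrases.* Pseudoconvex functions, upper Dini derivatives, second-order conditions, radial upper semicontinuity.

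## 1. Introduction

Throughout, $X$ is a convex subset of a real linear space $\mathbf E$ and $f\colon X\to\mathbb R$. We write $\bar f$ for the function equal to $f$ on $X$ and to $+\infty$ elsewhere. For $x\in X$ and $u\in\mathbf E$, the *upper Dini derivatives* of first and second order are the extended real numbers

$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{\bar f(x+tu)-f(x)}{t},$$

$$f''_+(x;u)=\limsup_{t\downarrow0}\frac{2}{t^2}\bigl(\bar f(x+tu)-f(x)-tf'_+(x;u)\bigr).$$

The second is defined only when the first is finite. Note that $f'_+(x;su)=sf'_+(x;u)$ for $s>0$.

We call $f$ *radially u.s.c.* (*radially continuous*) if $t\mapsto f(x+t(y-x))$ is upper semicontinuous (continuous) on $[0,1]$ for all $x,y\in X$. Upper semicontinuity will be used only through the Weierstrass theorem: *the maximizers of a real u.s.c. function on $[0,1]$ form a nonempty compact set.*

Local conditions for pseudoconvexity under differentiability assumptions are due to Diewert, Avriel, Zang [3] and Crouzeix [1]. Ginchev, Ivanov [4, Theorem 3.1] extended them to radially u.s.c. functions on arbitrary convex sets. Related results for the lower Dini derivative of radially lower semicontinuous functions are in Ivanov [5, 6]. Khanh, Phat [7] treat $C^{1,1}$ functions.

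The only earlier proof of the full Ginchev–Ivanov theorem known to us is the original one. It establishes quasiconvexity first and pseudoconvexity afterwards, and each stage requires the study of a maximal interval on which $f$ is constant. Section 3 replaces both stages by one observation. If $f(y)<f(x)$, the hypotheses make the derivative towards $y$ negative at the *last* maximizer of $f$ on the segment from $x$ to $y$, and they permit this only if that maximizer is $x$.

For completeness, Section 2 gives a condensed form of the proof of the companion theorem of [4] on convex functions. Section 3 does not depend on it. The theorems and the conditions $(C_j)$ are numbered as in [4].

## 2. Second-order conditions for convex functions

When $\mathbf E$ is normed, $f$ is *strongly convex* with constant $\kappa>0$ if

$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)-\kappa t(1-t)\|y-x\|^2$$

for all $x,y\in X$ and $t\in[0,1]$. The relevant conditions are these:

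- $(C_1)$ $\ f'_+(x;u)+f'_+(x;-u)\ge0$, unless the summands are opposite infinities;
- $(C_2)$ $\ f'_+(x;u)+f'_+(x;-u)=0\ \Rightarrow\ f''_+(x;u)\ge0$;
- $(C_3)$ $\ f'_+(x;u)+f'_+(x;-u)=0\ \Rightarrow\ f''_+(x;u)\ge2\kappa\|u\|^2$;
- $(C_4)$ $\ f'_+(x;u)+f'_+(x;-u)=0\ \Rightarrow\ f''_+(x;u)>0$.

Here and below, $f$ *satisfies* a condition if it holds for all $x\in X$ and $u\ne0$. Every condition that we assert to be necessary also holds, trivially, for $u=0$.

**Theorem 2.1** (Ginchev, Ivanov [4]). *Let $f$ be radially u.s.c. on the convex set $X$.*

(i) *$f$ is convex exactly when it satisfies $(C_1)$ and $(C_2)$.*

(ii) *For normed $\mathbf E$, $f$ is strongly convex with constant $\kappa$ exactly when it satisfies $(C_1)$ and $(C_3)$.*

(iii) *If $f$ satisfies $(C_1)$ and $(C_4)$, it is strictly convex.*

**Proof.** For a direction $u$, put $k=0$ in (i) and $k=\kappa\|u\|^2$ in (ii).

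*Necessity.* The function $g(t)=\bar f(x+tu)-kt^2$ is convex, so $(g(t)-g(0))/t$ is nondecreasing on $\mathbb R\setminus\{0\}$. Hence

$$-f'_+(x;-u)\le f'_+(x;u)\le\frac{\bar f(x+tu)-f(x)}t-kt\qquad(t>0).$$

The first inequality gives $(C_1)$. The second gives $f''_+(x;u)\ge2k$ whenever $f'_+(x;u)$ is finite.

*Sufficiency.* For distinct $x,y\in X$ and $c\in\mathbb R$, put $u=y-x$ and

$$\psi(t)=f(x+tu)-(1-t)f(x)-tf(y)+ct(1-t),\qquad 0\le t\le1.$$

Suppose that $\psi\ge0$ somewhere in $(0,1)$. Since $\psi(0)=\psi(1)=0$, it has a maximizer $\xi\in(0,1)$. With $z=x+\xi u$ and $a=f(y)-f(x)-c(1-2\xi)$, maximality gives

$$f(z+tu)\le f(z)+at+ct^2\qquad\text{for small }|t|.$$

Thus $f'_+(z;u)\le a$ and $f'_+(z;-u)\le-a$. By $(C_1)$ both are equalities, and then $f''_+(z;u)\le2c$.

In (iii) this is impossible for $c=0$, so $\psi<0$ on $(0,1)$, which is strict convexity. In (i) and (ii) it is impossible for every $c<k$. Again $\psi<0$ on $(0,1)$, and we let $c\uparrow k$. □

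This is the classical quadratic perturbation argument of Schwarz, which [4] also uses. We have only merged the three cases.

## 3. Characterizations of pseudoconvex functions

The function $f$ is *pseudoconvex* if $f'_+(x;y-x)<0$ whenever $x,y\in X$ and $f(y)<f(x)$. It is *strictly pseudoconvex* if the same conclusion holds whenever $x\ne y$ and $f(y)\le f(x)$.

Besides $(C_1)$, the theorem involves five conditions:

- $(C_5)$ $\ f'_+(x;u)=0\ \Rightarrow\ \bar f(x+tu)\ge f(x)$ for all small $t>0$;
- $(C_6)$ $\ f'_+(x;u)=0\ \Rightarrow\ \bar f(x+tu)>f(x)$ for all small $t>0$;
- $(C_7)$ $\ f'_+(x;u)=0\ \Rightarrow\ f''_+(x;u)\ge0$;
- $(C_8)$ $\ f'_+(x;u)=f''_+(x;u)=0\ \Rightarrow\ \bar f(x+tu)\ge f(x)$ for all small $t>0$;
- $(C_9)$ $\ f'_+(x;u)=0\ \Rightarrow\ f''_+(x;u)>0$.

The next statement contains all four parts of [4, Theorem 3.1], grouped by conclusion.

**Theorem 3.1** (Ginchev, Ivanov [4]). *Let $f$ be radially u.s.c. on the convex set $X$.*

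(i) *If $f$ is pseudoconvex, it satisfies $(C_5)$, $(C_7)$ and $(C_8)$.*

(ii) *If $f$ satisfies $(C_1)$, and either $(C_5)$ or both $(C_7)$ and $(C_8)$, it is pseudoconvex.*

(iii) *If $f$ satisfies $(C_1)$, and either $(C_6)$ or $(C_9)$, it is strictly pseudoconvex.*

**Proof.** (i) Let $f'_+(x;u)=0$ and $t>0$. Then $f'_+(x;tu)=0$, so pseudoconvexity excludes $\bar f(x+tu)<f(x)$. Thus $\bar f(x+tu)\ge f(x)$ for all $t>0$, which gives all three conditions.

(ii), (iii) Take distinct $x,y\in X$, with $f(y)<f(x)$ in (ii) and $f(y)\le f(x)$ in (iii). Put $u=y-x$. Let $\xi$ be the largest maximizer of $t\mapsto f(x+tu)$ on $[0,1]$ in (ii), and the smallest in (iii). In both cases $\xi<1$, and $z=x+\xi u$ satisfies

$$f(z+tu)\le f(z)\quad\text{for }0<t\le1-\xi,\quad\text{strictly in case (ii).}\tag{3.1}$$

Hence $f'_+(z;u)\le0$. Suppose that $f'_+(z;u)=0$. Then (3.1) gives $f''_+(z;u)\le0$, and each hypothesis leads to a contradiction:

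- In (ii), the strict inequality (3.1) contradicts $(C_5)$. Under $(C_7)$ we have $f''_+(z;u)=0$, and the same inequality contradicts $(C_8)$.
- In (iii), (3.1) contradicts $(C_6)$, and $f''_+(z;u)\le0$ contradicts $(C_9)$.

Therefore $f'_+(z;u)<0$. If $\xi>0$, maximality also gives $f'_+(z;-u)\le0$. The sum of these two derivatives is then defined and negative, contrary to $(C_1)$. So $z=x$, and $f'_+(x;y-x)<0$. □

In (ii) an arbitrary maximizer would not serve.

**Example 3.1.** Let $f(t)=-(\max\{t,0\})^2$ on $\mathbb R$, and take $x=-1$, $y=1$. This pair violates pseudoconvexity. The maximizers of $f$ on $[-1,1]$ fill $[-1,0]$. Conditions $(C_1)$, $(C_5)$, $(C_7)$ and $(C_8)$ hold at every point of $[-1,0)$, so only the last maximizer reveals the failure.

The proof in [4] starts from an arbitrary interior maximizer, shows that $f$ is constant near it, and extends this constancy to the whole segment to obtain quasiconvexity. A second extension argument then gives pseudoconvexity. The strict inequality in (3.1) makes all these steps unnecessary. The $C^{1,1}$ results [7, Theorems 4.2 and 4.4] also pass through quasiconvexity, and then invoke a separate criterion for a quasiconvex function to be strictly pseudoconvex.

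The use of $(C_1)$ at an interior maximizer and the proof of (i) come from [4]. Choosing an extreme maximizer is an old device, familiar from a standard proof that continuous midpoint convex functions are convex, and it may well have been used for smooth pseudoconvex functions. Our contribution is the observation that it proves Theorem 3.1 directly, in full generality.

## 4. Final remarks

**Remark 4.1.** The proof of Theorem 3.1 uses $(C_1)$ only to prevent $f'_+(z;u)<0$ and $f'_+(z;-u)\le0$ from holding together. This is exactly the weaker condition $(C_1')$ of [4, Remark 4.1], so that refinement is proved as well.

**Remark 4.2.** If $f'_+(z;u)=f''_+(z;u)=0$, then (3.1) also gives

$$f'''_+(z;u)=\limsup_{t\downarrow0}6t^{-3}\bigl(f(z+tu)-f(z)\bigr)\le0.$$

Hence in Theorem 3.1 (iii) one may replace $(C_9)$ by $(C_7)$ together with the requirement that $f'''_+(x;u)>0$ whenever $u\ne0$ and the first two derivatives vanish. This is the sufficient condition of [4, Corollary 3.1].

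As [4] points out, a pseudoconvex function need not satisfy $(C_1)$ or $(C_1')$. Keeping only what the proof needs at the last maximizer leads to the following condition:

- $(P)$ If $\bar f(x+tu)<f(x)$ for all small $t>0$, then $f'_+(x;u)<0$, and $\bar f(x-t_nu)>f(x)$ for some sequence $t_n\downarrow0$.

Recall that $f$ is *quasiconvex* if on each segment in $X$ it is bounded above by the larger of its endpoint values.

**Proposition 4.1.** *A radially u.s.c. function on a convex set satisfies $(P)$ if and only if it is both pseudoconvex and quasiconvex. A radially continuous function on a convex set satisfies $(P)$ if and only if it is pseudoconvex.*

**Proof.** Assume $(P)$. For distinct $x,y\in X$ put $u=y-x$, and let $\xi$ be the largest maximizer of $t\mapsto f(x+tu)$ on $[0,1]$. If $\xi<1$, then $(P)$ applies at $x+\xi u$. Its second conclusion forces $\xi=0$, and its first gives $f'_+(x;u)<0$. So always $\xi\in\{0,1\}$, and $f$ is quasiconvex. Since $f(y)<f(x)$ implies $\xi<1$, it is also pseudoconvex.

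Conversely, let $f$ have both properties, and let $\bar f(x+su)<f(x)$ for some $s>0$. Then $f'_+(x;u)<0$. If the second conclusion of $(P)$ fails, there is $\delta>0$ with $\bar f(x-tu)\le f(x)$ for $0\le t\le\delta$. Quasiconvexity gives $f(x)\le\max\{f(x-tu),f(x+su)\}$, so $f(x-tu)=f(x)$ for these $t$. Thus $f'_+(x-\delta u;u)=0$ although $f(x+su)<f(x-\delta u)$, contrary to pseudoconvexity.

It remains to check the known fact that a radially continuous pseudoconvex function is quasiconvex (cf. Diewert [2] and [6, Theorem 3]). Otherwise $f>\max\{f(x),f(y)\}$ on a nondegenerate closed subsegment of some segment $[x,y]$. At a minimizer $z$ of $f$ on this subsegment, at least one of $f'_+(z;x-z)$ and $f'_+(z;y-z)$ is nonnegative. Pseudoconvexity makes both negative, a contradiction. □

The second assertion fails for radially u.s.c. functions in general. The function on $\mathbb R$ equal to $1$ at the origin and to $0$ elsewhere is u.s.c. and pseudoconvex, but violates $(P)$.

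Proposition 4.1 is a local counterpart of the description by intervals of monotonicity that Ivanov [6, Theorem 1] obtains for the lower Dini derivative. Like $(C_5)$ and $(C_8)$, condition $(P)$ refers to values of $f$ near $x$. It therefore does not give the characterization by directional derivatives alone that is asked for in [4, Section 4].
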